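\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{objective}{Objective}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\odd}[1]{\langle #1\rangle}
\allowdisplaybreaks
\begin{document}

\title{Least Degree, Growth and Peak of Global Controllers for Uncertain Strict-Feedback Systems with Superquadratic Growth Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much of the explosion of complexity in backstepping is unavoidable. The plants are strict-feedback systems of order $n$ whose control coefficients lie between positive constants and whose $i$th unknown nonlinearity is bounded by $L(\|\bar x_i\|+\|\bar x_i\|^{p_i})$, with $p_i>2$. Firstly, the least degree of a static polynomial feedback that globally stabilizes all such plants is shown to be exactly $1+\sum_i(q_i-1)$, where $q_i$ is the least odd integer not below $p_i$. An explicit nested law without filters or derivatives attains this degree, and every polynomial of lower degree permits finite escape for some plant in the class. Secondly, when all $p_i\ge3$, the least growth exponent of a smooth stabilizing feedback is $\max_ip_i$, whatever the order, whereas the least exponent of the peak input as a function of the initial state is $\prod_ip_i$. Thirdly, with one barrier on the output error, the nested law achieves global prescribed-time prescribed performance under bounded mismatched disturbances. Unit gains suffice for this when the exponents of the law strictly exceed those of the plant.
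\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{trict-feedback} systems are the standard model for nonlinear control under mismatched uncertainty, and backstepping is the standard way to control them globally \cite{KKK}. Each step of that design differentiates the preceding virtual control and then dominates the result. The formula, its degree and its local gains therefore grow rapidly with the order. This is known as the explosion of complexity, and the growth of the local gains is called hardening in \cite{FK}, where a softer design was given. Recent global designs still rest on a backstepping recursion \cite{KAK}.

Dynamic surface control \cite{Swaroop} and command filtering \cite{Farrell} replace differentiation by filters. For nonlinearities that are not globally Lipschitz, the usual analysis takes place on a compact set fixed by the initial data; see \cite{Golestani} for a recent example. Other methods organize the gains by state-dependent scaling \cite{Ito}, dynamic scaling \cite{KK} or homogeneity \cite{APA}. A recursively nested static law for bounded drifts appears in \cite{Karafyllis}.

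Funnel control \cite{IRS,BIR} and prescribed performance control \cite{BR08,BR14} confine the tracking error to a preassigned region. The cascade in \cite{BR14} needs neither derivatives nor a growth bound. It places a barrier at every stage, however, so its feedback is defined only inside a tube around each virtual control. Mao, Wu, Liu, Xu and L\"u \cite{Mao} asked for global prescribed-time prescribed performance at low computational cost. They used a single barrier on the output, and proposed a dynamic surface law containing sign functions and known bounds on the nonlinearities.

These works compare one design with another. They do not determine how complex a global controller has to be, and three questions remain.
\begin{itemize}
\item[(Q1)] Must the degree of a robust global polynomial feedback grow exponentially with the order, as it does under recursive nonlinear damping? What is its least value?
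\item[(Q2)] Must the magnitude and the local gain of the feedback grow faster at higher order? Must the transient input?
\item[(Q3)] Can a law of least degree also deliver global prescribed-time prescribed performance?
\end{itemize}
This paper answers them for plants whose $i$th nonlinearity has growth exponent $p_i>2$ and whose control coefficients lie between positive constants. The contributions are as follows.
\begin{itemize}
\item[1)] The least degree of a static polynomial stabilizer of the class is found for every order and all such exponents. For a common odd exponent $p$ it is $n(p-1)+1$. The lower bound also covers rational laws and laws with analytic time-varying coefficients. No lower bound of this kind appears to have been known.
\item[2)] When all $p_i\ge3$, the least growth exponent is $\max_ip_i$, and it is attained by a smooth law whose gradient obeys the same growth bound. The least peak exponent is $\prod_ip_i$. Of the three measures, only the peak has to grow exponentially with the order.
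\item[3)] The tracking objective of \cite{Mao} is achieved by a memoryless law that is polynomial in $x_2,\dots,x_n$. If its exponents strictly exceed the $p_i$, it needs no other bound on the plant and no tuning. A nonpolynomial version covers any known growth function.
\end{itemize}

Several ingredients come from earlier work. The tangent error transformation is that of \cite{Mao}, whose energy function also contains an arctangent, in a different role. Scaled coordinates are familiar from \cite{Ito,KK}, and convergence in a uniform time by superlinear feedback from \cite{APA,Polyakov}. The fact that a superquadratic state can escape while the preceding states stay bounded was used in \cite{MPD} as an obstruction to output feedback. Here it is combined with the real roots of a state feedback to count its degree.

Section \ref{sec2} formulates the problem. Section \ref{sec3} gives the controllers and the lower bounds. Section \ref{sec4} contains examples, and Section \ref{sec5} concludes.

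\emph{Notation:} $\|\cdot\|$ is the Euclidean norm, $\bar x_i=(x_1,\dots,x_i)^\top$ and $\rho_i=(1+\|\bar x_i\|^2)^{1/2}$. The least odd integer $\ge p$ is $\odd{p}$, and the least odd integer $>p$ is $\odd{p}_+$. Also $\zeta^\pm=\max\{\pm\zeta,0\}$. Positive constants $C$ and $c$ may change from line to line.

\section{Preliminaries and Problem Formulation}\label{sec2}
\subsection{System Descriptions}
For $n\ge2$, the plant is
\begin{equation}\label{plant}
\dot x_i=f_i(t,\bar x_i)+g_i(t,\bar x_i)x_{i+1}+\omega_i(t),\quad 1\le i\le n,\qquad x_{n+1}=u,\qquad y=x_1,
\end{equation}
where $f_i$, $g_i$ and $\omega_i$ are unknown continuous functions and the state $x=\bar x_n$ is measured. The reference is $y_r$, and the tracking error is $e=y-y_r$. Solutions need not be unique, and all stability estimates refer to every maximal solution.

\subsection{Assumptions and Lemmas}
\begin{assumption}\label{a1}
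$\underline g\le g_i\le\bar g$, where $0<\underline g\le1\le\bar g$.
\end{assumption}
\begin{assumption}\label{a2}
$|f_i(t,\bar x_i)|\le L(\|\bar x_i\|+\|\bar x_i\|^{p_i})$, where $L>0$ and the $p_i>2$ are real.
\end{assumption}
\begin{assumption}\label{a3}
$|\omega_i|\le\bar\omega$ for a constant $\bar\omega\ge0$ that the controller does not use.
\end{assumption}
\begin{assumption}\label{a4}
$y_r$ is continuously differentiable, and $y_r$ and $\dot y_r$ are bounded.
\end{assumption}

Put $p=(p_1,\dots,p_n)$ and $\bar p=\max_ip_i$. For fixed $\underline g$ and $\bar g$, let $\Sigma(p,L)$ be the class of plants satisfying Assumptions \ref{a1} and \ref{a2}. Let $\Sigma(p)$ be the union of these classes over all $L,\underline g,\bar g$. The lower bounds use only the time-invariant \emph{test plants}
\begin{equation}\label{test}
\dot x_i=x_{i+1}+\theta_i(\bar x_i)\|\bar x_i\|^{p_i},\qquad \theta_i\in C^\infty,\quad|\theta_i|\le L,
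\end{equation}
which belong to $\Sigma(p,L)$.

The following lemma is the classical Puiseux theorem with parameters; see, e.g., \cite{PR}. A proof of the form needed here is included.

\begin{lemma}\label{puiseux}
Let $F(a,\xi,\zeta)\not\equiv0$ be a polynomial in $(\xi,\zeta)$ whose coefficients are real analytic in $a$ on a connected open set. Every $a_0$ outside a closed nowhere dense set is the center of a closed ball $U$ with the following property. For some $R\ge1$, the real roots $\zeta$ of $F$ on $U\times[R,\infty)$ are given by finitely many analytic branches. Each branch is identically zero or has the form
\begin{equation}\label{branch}
\zeta(a,\xi)=\xi^\mu\varphi(a,\xi^{-1/\nu}),
\end{equation}
where $\mu$ is rational, $\nu$ is a positive integer, and $\varphi$ is analytic and nowhere zero near $U\times[0,R^{-1/\nu}]$. In particular,
\begin{equation}\label{logder}
\|\partial_a\zeta\|+\xi|\partial_\xi\zeta|\le C|\zeta|.
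\end{equation}
\end{lemma}
\begin{IEEEproof}
The analytic functions of $a$ form an integral domain $\mathcal A$. Over the fraction field of $\mathcal A[\xi]$, factor $F=F_0\zeta^j\prod_lG_l^{m_l}$, where $F_0$ does not depend on $\zeta$ and the $G_l$ are distinct monic irreducible polynomials in $\zeta$ with $G_l(0)\ne0$. Put $G=\prod_lG_l$. Let $\Delta\in\mathcal A[\xi]$ be the product of the numerators and denominators of $F_0$, of the nonzero coefficients of the $G_l$, and of the discriminant of $G$. Wherever $\Delta\ne0$, the roots of $G$ are simple and are exactly the nonzero roots of $F$.

Take $a_0$ outside the zero set of the leading coefficient of $\Delta$. Extend all coefficients holomorphically to a small polydisc about $a_0$. There every factor of $\Delta$ is comparable to a power of $|\xi|$ for large complex $\xi$. The roots of $G$ thus form a finite covering of the product of the polydisc with the exterior of a disc. After a substitution $\xi=\tau^{-\nu}$, they are single-valued and holomorphic for small $\tau\ne0$.

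Each root and its reciprocal are bounded by a power of $1/|\tau|$. Hence each root is a power of $\tau$ times a holomorphic function that has no zeros, even at $\tau=0$. For real $a$ and $\tau>0$, a simple real root cannot become nonreal. Shrinking the domain gives \eqref{branch}, and differentiation gives \eqref{logder}.
\end{IEEEproof}

\subsection{Complexity Measures}
\begin{definition}
A continuous feedback $u(x)$ \emph{stabilizes} $\Sigma(p,L)$ if it makes the origin globally asymptotically stable for every plant in the class when all $\omega_i=0$. Its complexity is measured in three ways.
\begin{itemize}
\item[(i)] If $u$ is a polynomial, its \emph{degree} is its total degree.
\item[(ii)] It has \emph{growth exponent} $\beta$ if $|u(x)|\le C(1+\|x\|)^\beta$ on $\R^n$.
\item[(iii)] It has \emph{peak exponent} $\beta$ if $\sup_{t\ge0}|u(x(t))|\le C(1+\|x(0)\|)^\beta$ along all undisturbed closed-loop solutions for the class.
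\end{itemize}
\end{definition}

\section{Main Results}\label{sec3}
Tracking and stabilization are first put into a common form. The controllers are then constructed, and the matching lower bounds follow.

\subsection{Prescribed Performance Functions}
Fix $T>0$ and $\underline\eta\in(0,\pi/2)$. Let $\eta$ be continuously differentiable and nonincreasing, with $\eta(0)=\pi/2$ and $\eta(t)=\underline\eta$ for $t\ge T$. The following objective is that of \cite{Mao}.

\begin{objective}\label{obj}
For every $x(0)\in\R^n$, the solution exists on $[0,\infty)$, the signals $x$ and $u$ are bounded, and $|\arctan e(t)|<\eta(t)$ for all $t\ge0$. In particular, $|e(t)|<\tan\underline\eta$ for $t\ge T$.
\end{objective}

On the set $|\arctan e|<\eta$, define
\begin{equation}\label{z}
\vartheta=\tan\Big(\frac{\pi\arctan e}{2\eta}\Big),\qquad z=\vartheta+\vartheta^3.
\end{equation}
The design will be carried out for systems of the form
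\begin{equation}\label{aux}
\dot x_i=\gamma_i(g_ix_{i+1}+d_i),\qquad 1\le i\le n,
\end{equation}
where $\gamma_i$, $g_i$ and $d_i$ are continuous along the solution, Assumption \ref{a1} holds, and
\begin{equation}\label{auxb}
1\le\gamma_1\le\Gamma\rho_1^{3/2},\qquad\gamma_2=\dots=\gamma_n=1,\qquad|d_i|\le2L\rho_i^{p_i-1}\|\bar x_i\|+\bar d.
\end{equation}
Under Assumptions \ref{a1}--\ref{a3}, system \eqref{plant} has this form with $\gamma_1=\Gamma=1$ and $\bar d=\bar\omega$.

\begin{proposition}\label{prop}
Under Assumptions \ref{a1}--\ref{a4}, as long as $|\arctan e|<\eta$, the vector $\chi=(z,x_2,\dots,x_n)^\top$ satisfies \eqref{aux} and \eqref{auxb} in place of $x$. Here $\Gamma=15/\underline\eta$, the constant $L$ is replaced by $L'=2^{\bar p}L+1$, and $\bar d$ is independent of the initial data.
\end{proposition}
\begin{IEEEproof}
Differentiating \eqref{z} gives $\dot z=\gamma_1(g_1x_2+d_1)$ with
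\[
\gamma_1=\frac{\pi(1+3\vartheta^2)(1+\vartheta^2)}{2\eta(1+e^2)},\qquad
d_1=f_1+\omega_1-\dot y_r-(1+e^2)\frac{\dot\eta}{\eta}\arctan e.
\]
Since $\eta\le\pi/2$, one has $|e|\le|\vartheta|\le|z|$ and $\gamma_1\ge1$. The upper bound on $\gamma_1$ follows from $(1+\vartheta^2)^3\le4(1+z^2)$. For $i\ge2$, put $d_i=f_i+\omega_i$. Now $\|\bar x_i\|\le\|\bar\chi_i\|+\sup|y_r|$, the ratio $\dot\eta/\eta$ is bounded, and $p_i>2$. Therefore $|d_i|\le L'\|\bar\chi_i\|^{p_i}+\bar d$ for all $i$ and some constant $\bar d$.
\end{IEEEproof}

\subsection{Control Schemes}\label{design}
Choose real exponents $q_i\ge\max\{p_i,3\}$ and gains $K_i\ge1$. The \emph{nested law} is
\begin{equation}\label{law}
k_i=K_i\rho_i^{q_i-1},\qquad\alpha_0=0,\qquad\alpha_i=-k_i(x_i-\alpha_{i-1}),\qquad u=\alpha_n(x).
\end{equation}
If the $q_i$ are odd integers, then $\alpha_n$ is a polynomial, and its degree in $(x_m,\dots,x_n)$ is $1+\sum_{i=m}^n(q_i-1)$. For bounded odd $q_i$, its evaluation takes $O(n)$ arithmetic operations. The closed loop \eqref{aux}--\eqref{law} is analyzed in three steps.

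\emph{Step 1: Scaled surfaces.} Put
\[
w_1=1,\qquad w_{i+1}=k_iw_i,\qquad s_i=\sum_{j=1}^i\frac{x_j}{w_j}\quad(1\le i\le n),\qquad s_0=s_{n+1}=0.
\]
Then $1=w_1\le\dots\le w_{n+1}$, $\alpha_i=-w_{i+1}s_i$, and
\begin{equation}\label{xs}
x_j=w_j(s_j-s_{j-1}),\qquad1\le j\le n+1.
\end{equation}
Let $c_i=2^{-i}$ and $\varepsilon=2^{-n-5}$. For a positive differentiable level $v(t)$, define
\begin{equation}\label{E}
E_i=s_i+\varepsilon v\arctan(x_i/v),\qquad\text{so that}\quad|E_i-s_i|\le c_iv/16.
\end{equation}
The level $v$ and the functions $E_i$ are used only in the analysis. In the box where $|E_j|\le c_jv$ for all $j$, one has
\begin{equation}\label{box}
|s_j|\le\tfrac{17}{16}c_jv,\qquad1\le j\le n.
\end{equation}
Write $\Pi_j=q_1\cdots q_j$ and $\Pi_0=1$. Then \eqref{box} implies
\begin{equation}\label{size}
|x_j|\le w_jv,\qquad w_j\le C(1+v)^{\Pi_{j-1}-1},\qquad1\le j\le n+1,
\end{equation}
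where $C$ depends only on $n$, $q$ and $K_1,\dots,K_{j-1}$. Indeed, the first bound follows from \eqref{xs}. It gives $\rho_j\le\sqrt n\,w_j(1+v)$, hence $w_{j+1}(1+v)\le C(w_j(1+v))^{q_j}$, and the second bound follows by induction.

\emph{Step 2: Motion on a face of the box.} Fix $i$ and $\sigma\in\{-1,1\}$. Consider a time at which \eqref{box} holds and
\begin{equation}\label{face}
\sigma s_i\ge\tfrac{15}{16}c_iv,\qquad v\ge\bar d/L.
\end{equation}
The first inequality holds on the face $\sigma E_i=c_iv$. In this step $C$ depends only on $n,p,q,L,\underline g,\bar g,\Gamma$ and $K_1,\dots,K_{i-1}$. By \eqref{box}, \eqref{face} and $|s_i|\le\sqrt n\rho_i$,
\begin{equation}\label{gap}
\sigma(s_i-s_{i+1})\ge\tfrac38c_iv,\qquad\rho_1\le1+v\le C_0\rho_i,
\end{equation}
where $C_0$ depends only on $n$.

Put $h_i=v^2/(v^2+x_i^2)$. Differentiation of \eqref{E} gives
\begin{equation}\label{Edot}
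\dot E_i=\Big(\frac1{w_i}+\varepsilon h_i\Big)\dot x_i+\Psi_i+\varepsilon\dot v\Big(\arctan\frac{x_i}v-\frac{vx_i}{v^2+x_i^2}\Big),\qquad
\Psi_i=\sum_{j<i}\frac{\dot x_j}{w_j}-\sum_{j\le i}\frac{x_j}{w_j}\sum_{l<j}\frac{\dot k_l}{k_l}.
\end{equation}
The term containing $\dot v$ is at most $\frac\pi2\varepsilon|\dot v|\le c_i|\dot v|/16$ in absolute value. From \eqref{auxb}, \eqref{size} and $\bar d\le Lv$,
\begin{equation}\label{db}
|d_j|\le C\rho_j^{p_j-1}w_jv=\frac C{K_j}\rho_j^{p_j-q_j}w_{j+1}v,\qquad j\le i.
\end{equation}
For $j<i$, this gives $|\dot x_j|\le C\gamma_jw_{j+1}v$. Since $|x_{j+1}|\le\rho_i$ and $\bar d\le C\rho_i$, one also has $|\dot x_j|\le C\gamma_j(\rho_i+\rho_j^{p_j})$. Define
\[
A_i=\sum_{j<i}\gamma_j\Big(k_j+\frac{\rho_i}{\rho_j}\Big).
\]
The two bounds on $\dot x_j$, together with $|\dot\rho_l|/\rho_l\le\sum_{j\le l}|\dot x_j|/\rho_j$, yield
\begin{equation}\label{rem}
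\frac{|\dot\rho_l|}{\rho_l}\le CA_i\quad(l<i),\qquad|\Psi_i|\le CvA_i,\qquad A_i\le C\big(w_i\rho_1^{3/2}+\rho_i^{3/2}\big).
\end{equation}

The rate available to dominate $A_i$ is $\Lambda_i=(1+\varepsilon h_iw_i)k_i$. Since $k_i\ge K_i\rho_i^2$ and $h_i\ge v^2/(C\rho_i^2)$,
\begin{equation}\label{Lam}
\Lambda_i\ge\frac{K_i}C\big(\rho_i^2+w_iv^2\big),\qquad\text{and hence}\qquad\Lambda_i\ge\frac{K_i}C\big(\rho_i^2+w_i(1+v)^2\big).
\end{equation}
The second inequality uses $w_i\le C$ for $v\le1$, which follows from \eqref{size}. Combining \eqref{gap}, \eqref{rem} and \eqref{Lam} gives
\begin{equation}\label{Psi}
|\Psi_i|\le\frac{C\Lambda_iv}{K_i(1+v)^{1/2}}.
\end{equation}
Let $\delta=\min\{\frac12,q_1-p_1,\dots,q_n-p_n\}\ge0$. By \eqref{xs}, \eqref{gap} and \eqref{db}, the first term of \eqref{Edot} satisfies
\[
\sigma\Big(\frac1{w_i}+\varepsilon h_i\Big)\dot x_i
=\gamma_i\Lambda_i\Big(-g_i\sigma(s_i-s_{i+1})+\frac{\sigma d_i}{w_{i+1}}\Big)
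\le-\gamma_i\Lambda_iv\Big(\frac38\underline gc_i-\frac C{K_i(1+v)^\delta}\Big).
\]
Recall that $\gamma_i\ge1$ and $\Lambda_i\ge K_i(1+v)/C_0$, and put $c_0=\underline g/(4C_0)$. There is therefore a constant $M_i$, with the same dependence as $C$, such that
\begin{equation}\label{key}
K_i(1+v)^\delta\ge M_i\quad\Longrightarrow\quad\sigma\dot E_i\le-c_ic_0K_iv(1+v)+\frac{c_i}{16}|\dot v|.
\end{equation}
For $i<n$, this step does not involve the choice of $u$.

\emph{Step 3: Contraction of the box.} Suppose that $v_*\ge\bar d/L$ and $\lambda>0$ satisfy
\begin{equation}\label{cond}
K_i(1+v_*)^\delta\ge M_i,\qquad c_0K_i\ge2\lambda,\qquad1\le i\le n.
\end{equation}
Let $v=v_*+r$, where $\dot r=-\lambda r(1+r)$ and $r(t_0)>2^{n+1}\sqrt n\|x(t_0)\|$. Then $|E_j|<c_jv$ for all $j$ at $t_0$, and $|\dot v|\le\lambda v(1+v)$.

At a first contact with a face $\sigma E_i=c_iv$, one would have $\sigma\dot E_i\ge-c_i|\dot v|$. By \eqref{key}, this would give $2\lambda v(1+v)\le\frac{17}{16}|\dot v|$, which is false. Thus \eqref{size} holds on the whole interval of existence. Solving for $r$ and letting $r(t_0)$ decrease to its lower bound gives
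\begin{gather}
|x_1|\le V,\qquad|x_j|\le CV(1+V)^{\Pi_{j-1}-1}\quad(2\le j\le n),\label{state}\\
|u|\le CV(1+V)^{\Pi_n-1},\label{input}
\end{gather}
where
\begin{equation}\label{V}
V(t)=v_*+\min\Big\{2^{n+1}\sqrt n\,\|x(t_0)\|\mathrm e^{-\lambda(t-t_0)},\ \frac1{\mathrm e^{\lambda(t-t_0)}-1}\Big\}.
\end{equation}

These estimates lead to the following theorems.

\begin{theorem}\label{t1}
Let Assumptions \ref{a1}--\ref{a3} hold, and apply \eqref{law} to \eqref{plant} with $q_i\ge\max\{p_i,3\}$.
\begin{itemize}
\item[(i)] For each $\lambda>0$, there are gains depending only on $n,p,q,L,\underline g,\bar g,\lambda$ for which all solutions exist for $t\ge t_0$ and satisfy \eqref{state}--\eqref{V} with $v_*=\bar\omega/L$. In particular, the law stabilizes $\Sigma(p,L)$ and has peak exponent $q_1\cdots q_n$.
\item[(ii)] If $q_i>p_i$ for all $i$, then any gains $K_i\ge1$ may be used. For every plant in $\Sigma(p)$, all solutions exist for $t\ge t_0$ and satisfy \eqref{state}--\eqref{V} with some $v_*$ and $\lambda>0$ independent of the initial data.
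\end{itemize}
\end{theorem}
\begin{IEEEproof}
The only gains on which $M_i$ depends are $K_1,\dots,K_{i-1}$. For (i), choose $K_i\ge\max\{1,M_i,2\lambda/c_0\}$ successively. For (ii), $\delta>0$, so \eqref{cond} holds with $\lambda=c_0/2$ and a large $v_*\ge\bar\omega/L$. Step 3 applies in both cases, and the resulting bounds exclude finite escape.
\end{IEEEproof}

\begin{theorem}\label{t2}
Let Assumptions \ref{a1}--\ref{a4} hold, let $q_i\ge\max\{p_i,3\}$, and apply
\begin{equation}\label{track}
u=\alpha_n(z,x_2,\dots,x_n)
\end{equation}
with $z$ from \eqref{z}. There are gains depending only on $n,p,q,L,\underline g,\bar g,\underline\eta$ for which Objective \ref{obj} is achieved. If $q_i>p_i$ for all $i$, it is achieved with any gains $K_i\ge1$. The conclusions also hold from every initial time $t_0\ge0$ and state with $|\arctan e(t_0)|<\eta(t_0)$.
\end{theorem}
\begin{IEEEproof}
By Proposition \ref{prop}, Steps 1--3 apply to $\chi$. Condition \eqref{cond} is met as in Theorem \ref{t1}. Hence $\chi$, $x$ and $u$ are bounded on the maximal interval of existence. Boundedness of $z$ gives $\sup|\arctan e|/\eta<1$. On bounded time intervals the solution thus stays in a compact subset of the domain of \eqref{track}, so it exists for all later times. At $t_0=0$ every state is admissible, because $\eta(0)=\pi/2$.
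\end{IEEEproof}

\begin{corollary}\label{general}
Let Assumptions \ref{a1}, \ref{a3} and \ref{a4} hold, and let $|f_i|\le L\ell(\|\bar x_i\|)$, where $L$ is unknown and $\ell\ge1$ is a known continuous nondecreasing function. Put
\[
\bar\ell(\rho)=\rho\,\ell(2\rho),\qquad\kappa(\rho)=\Big(\int_\rho^\infty\frac{d\tau}{\tau^3\bar\ell(\tau)}\Big)^{-1}.
\]
Then \eqref{track}, with $k_i=\kappa(\rho_i)$ in \eqref{law}, achieves Objective \ref{obj}.
\end{corollary}
\begin{IEEEproof}
All $\rho_i$ are evaluated at $\chi$. Since $\ell(\|\bar x_i\|)\le\ell(2\|\bar\chi_i\|)+\ell(2\sup|y_r|)$, the proof of Proposition \ref{prop} gives $|d_i|\le L''\bar\ell(\rho_i)\|\bar\chi_i\|+\bar d$ for some constants $L''$ and $\bar d$. The definition of $\kappa$ gives
\[
\kappa\ge2\rho^2\bar\ell,\qquad\kappa'/\kappa=\kappa/(\rho^3\bar\ell)\ge2/\rho,
\]
so $\kappa/\rho^2$ is nondecreasing. Repeat Steps 1--3 with $K_i=1$ and $L''$ in place of $L$. In \eqref{size}, each $w_j$ is now bounded by a continuous nondecreasing function of $v\ge0$. Estimate \eqref{db} becomes $|d_j|\le C\rho_j^{-2}w_{j+1}v$. For $l<i$, one has $|\dot\rho_l|\le C\rho_l^{3/2}\bar\ell(\rho_l)\rho_i$, and so
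\[
|\dot k_l|/k_l\le C\kappa(\rho_l)\rho_l^{-3/2}\rho_i\le Ck_i\rho_i^{-1/2}.
\]
Hence $|\Psi_i|\le Cv(w_i\rho_1^{3/2}+k_i\rho_i^{-1/2})$. Since \eqref{Lam} is unchanged and $\Lambda_i\ge k_i$, estimate \eqref{Psi} still holds. Thus \eqref{key} holds with $\delta=1/2$, and the proof ends as for Theorem \ref{t2}.
\end{IEEEproof}

If the feedback need not be polynomial, its last stage can be normalized. The growth exponent then no longer depends on the order.

\begin{theorem}\label{t3}
Let Assumptions \ref{a1}--\ref{a3} hold with $\bar p\ge3$, and take all $q_i=\bar p$. For each $\lambda>0$, there are gains depending only on $n,p,L,\underline g,\bar g,\lambda$ such that, under the smooth law
\begin{equation}\label{soft}
u=-K_n\rho_n^{\bar p}\,\frac{s_n}W,\qquad W=(1+s_1^2+\dots+s_n^2)^{1/2},
\end{equation}
all solutions of \eqref{plant} exist for $t\ge t_0$ and satisfy \eqref{state} with $v_*=\bar\omega/L$. In particular, \eqref{soft} stabilizes $\Sigma(p,L)$. Moreover,
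\begin{equation}\label{grad}
|u(x)|+\|\nabla u(x)\|\le C(1+\|x\|)^{\bar p},\qquad x\in\R^n.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Choose $K_1,\dots,K_{n-1}$ as in Theorem \ref{t1}(i) and keep $E_1,\dots,E_{n-1}$. Replace $E_n$ by
\[
E_n=s_n+\varepsilon v\arctan(x_n/\rho_{n-1}).
\]
Then \eqref{box}, \eqref{size} for $j\le n$, and \eqref{key} for $i<n$ remain valid. On the face $\sigma E_n=c_nv$, the bound $1+v\le C_0\rho_n$ and estimates \eqref{db} and \eqref{rem} also remain valid, since they do not involve $u$. Put $J=\rho_{n-1}\rho_n^{\bar p-2}$. As $\gamma_1=1$ and $\bar p\ge3$,
\[
A_n\le C(\rho_{n-1}^{\bar p-1}+\rho_n)\le CJ,\qquad J\ge\rho_n\ge(1+v)/C_0.
\]
Differentiating $E_n$ and using \eqref{rem} gives
\[
\sigma\dot E_n\le\Big(\frac1{w_n}+\frac{\varepsilon v\rho_{n-1}}{\rho_n^2}\Big)\sigma\dot x_n+CvJ+\frac{c_n}{16}|\dot v|.
\]
On this face, with $C$ independent of $K_n$,
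\[
\sigma u\le-\frac{K_n\rho_n^{\bar p}v}{C(1+v)},\qquad|d_n|\le\frac{C\rho_n^{\bar p}v}{1+v},\qquad
\Big(\frac1{w_n}+\frac{\varepsilon v\rho_{n-1}}{\rho_n^2}\Big)\frac{\rho_n^{\bar p}}{1+v}\ge\frac JC.
\]
The first bound follows from \eqref{box} and \eqref{face}. For $v\le1$, the other two follow from \eqref{db} and $w_n\le C$. For $v\ge1$, they follow from $|d_n|\le C\rho_n^{\bar p}$ and from the second summand in the parentheses. Consequently, for large $K_n$,
\[
\sigma\dot E_n\le-\Big(\frac{K_n}C-C\Big)vJ+\frac{c_n}{16}|\dot v|\le-2c_n\lambda v(1+v)+\frac{c_n}{16}|\dot v|.
\]
The argument of Step 3 now gives \eqref{state}.

Finally, $\|\nabla\log w_j\|\le C$ and $|x_j|/w_j=|s_j-s_{j-1}|\le2W$. Hence $\|\nabla s_j\|\le CW$ and $\|\nabla(s_n/W)\|\le C$, which proves \eqref{grad}.
\end{IEEEproof}

\begin{remark}
The exponents need not be ordered, so $k_i$ may be much smaller than an earlier gain. This is the reason for the arctangent in \eqref{E}. It changes $s_i$ by only a small fraction of $v$, but it contributes the term $w_iv^2$ to \eqref{Lam}, and $w_i$ is the product of all earlier gains.
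\end{remark}

\subsection{Lower Bounds}
Let $1\le m\le n$, and let $O\subset(0,\infty)\times\R^{m-1}$ be a nonempty connected open set of values of $(t,\bar x_{m-1})$. Call a function on $O\times\R^{n-m+1}$ an \emph{$m$-polynomial} if it is a polynomial in $x_m,\dots,x_n$ with coefficients real analytic on $O$. Its degree is its total degree in those variables. The case $m=1$ includes ordinary polynomials, and the case $m=2$ allows a barrier in the output.

\begin{theorem}\label{t4}
Let all $p_i>2$ and $L>0$. Suppose that, on $O\times\R^{n-m+1}$, a feedback $u(t,x)$ is continuous and $\operatorname{sign}u=\operatorname{sign}P$ for an $m$-polynomial $P$. Suppose also that, for every test plant \eqref{test}, no closed-loop solution starting in this set escapes to infinity in finite time. Then
\begin{equation}\label{lb1}
\deg P\ge1+\sum_{i=m}^{n-1}(\odd{p_i}-1).
\end{equation}
If moreover $u=P/Q$ for a positive $m$-polynomial $Q$, and in particular if $u=P$, then
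\begin{equation}\label{lb2}
\deg P\ge1+\sum_{i=m}^{n}(\odd{p_i}-1).
\end{equation}
If the same feedback prevents escape for every $L>0$, these bounds hold with $\odd{p_i}_+$ in place of $\odd{p_i}$.
\end{theorem}
\begin{IEEEproof}
For $m\le k\le n$, regard $a=(t,\bar x_{k-1})\in O_k=O\times\R^{k-m}$ as a parameter. Let $N_k$ be the degree of $P$ in $(x_k,\dots,x_n)$, and let $H_k(a;x_k,\dots,x_n)$ be its homogeneous part of that degree. It will be shown by downward induction that
\begin{equation}\label{ind}
N_k\text{ is odd},\qquad H_k(a;1,b')\le0\quad\text{for all }a\in O_k,\ b'\in\R^{n-k},
\end{equation}
and that $N_k-N_{k+1}\ge\odd{p_k}-1$ for $k<n$.

\emph{1) The last stage.} There cannot exist a ball in $O_n$, a sign $\sigma$ and a number $R$ such that
\begin{equation}\label{weak}
\sigma u\ge-\tfrac L2|x_n|^{p_n}\quad\text{whenever $a$ is in the ball and }\sigma x_n\ge R.
\end{equation}
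Otherwise take $\theta_n=\sigma L$ and all other $\theta_i=0$. Start with $a$ at the center of the ball and $\xi=\sigma x_n$ equal to a large $\xi_0$. While $a$ is in the ball, $\dot\xi\ge\frac L2\xi^{p_n}$ and $\|\dot a\|\le C\xi$. The total displacement of $a$ is then at most $C\int_{\xi_0}^\infty\xi^{1-p_n}d\xi$, which is small because $p_n>2$. Thus $a$ stays in the ball and $\xi$ escapes in finite time, a contradiction.

It follows that $P\not\equiv0$, and that $x_nP<0$ for large $|x_n|$ wherever $H_n(a;1)\ne0$. This proves \eqref{ind} for $k=n$. Suppose now that $u=P/Q$. Near a point where the leading coefficient of $Q$ in $x_n$ is nonzero, $|u|\le C|x_n|^{N_n}$ for large $|x_n|$. The impossibility of \eqref{weak} then forces $N_n\ge p_n$, and $N_n>p_n$ if $L$ is arbitrary.

\emph{2) Escape along a root of the feedback.} Let $k<n$ and fix $b=(1,b_{k+2},\dots,b_n)\in\R^{n-k}$. Suppose that
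\[
F(a,\xi,\zeta)=P(a,\xi,\zeta b),\qquad a\in O_k,
\]
is not identically zero, and consider a real branch $\zeta(a,\xi)$ from Lemma \ref{puiseux}. It is claimed that this branch is negative and has exponent $\mu\ge p_k$, with $\mu>p_k$ if $L$ is arbitrary.

Suppose not. Then $\zeta^-\le\frac L3\xi^{p_k}$ for $a\in U$ and large $\xi$. When $L$ is arbitrary and $\mu=p_k$, this is arranged by taking $L$ large. Fix $2<\beta<\min_ip_i$ and solve
\begin{equation}\label{curve}
\dot t=1,\qquad\dot x_j=x_{j+1}\quad(j<k),\qquad x_k=\xi,\qquad\dot\xi=\xi^\beta+\zeta^+(a,\xi)
\end{equation}
from the center of $U$ and a large $\xi_0$. These equations are smooth because the branch has constant sign. The displacement of $a$ is at most $C\xi_0^{2-\beta}$. Hence $a$ stays in $U$, and $\xi$ increases to infinity in finite time.

Complete this curve by setting $(x_{k+1},\dots,x_n)=\zeta(a,\xi)b$. Along it $P=0$, so $u=0$. The drifts needed to make it a closed-loop solution are $\phi_j=\dot x_j-x_{j+1}$, with $x_{n+1}=0$. They vanish for $j<k$. For large $\xi_0$,
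\[
0\le\phi_k=\xi^\beta+\zeta^-\le\tfrac L2\|\bar x_k\|^{p_k}.
\]
Since $x_k=\xi$ and $x_{k+1}=\zeta$, estimate \eqref{logder} gives
\[
|\dot\zeta|\le C|\zeta|\big(\xi+\xi^{\beta-1}+|\zeta|\big)\le C\|\bar x_{k+1}\|^\beta,
\]
with $C$ independent of $\xi_0$. Therefore $|\phi_j|\le C\|\bar x_j\|^\beta\le\frac L2\|\bar x_j\|^{p_j}$ for $j>k$ and large $\xi_0$.

Because $\dot\xi>0$, each ratio $\phi_j/\|\bar x_j\|^{p_j}$ with $j\ge k$ is a smooth function of $x_k\in[\xi_0,\infty)$. Extend it to a smooth function $\theta_j(x_k)$ on $\R$ with $|\theta_j|\le L$, and put $\theta_j=0$ for $j<k$. The curve is an escaping closed-loop solution for this test plant. This contradiction proves the claim.

The family \eqref{test} is invariant under $(x,u)\mapsto(-x,-u)$, so the claim also applies to $-u(t,-x)$ on the reflected domain. Thus, for every $a$ outside a closed nowhere dense set, there are $c>0$ and $\mu\ge p_k$ such that, for large $|\xi|$,
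\begin{equation}\label{roots}
F(a,\xi,\zeta)=0,\ \zeta\in\R\quad\Longrightarrow\quad\zeta\operatorname{sign}\xi\le-c|\xi|^\mu.
\end{equation}
If $L$ is arbitrary, one may take $\mu>p_k$.

\emph{3) Propagation of parity.} Assume \eqref{ind} at level $k+1$. The coefficient of $\zeta^{N_{k+1}}$ in $F$ is $H_{k+1}(a,\xi;b)\le0$. Call $(a,b)$ \emph{regular} if this coefficient is a nonzero polynomial in $\xi$ and \eqref{roots} holds. For a dense set of $b$, the pair $(a,b)$ is regular for a dense set of $a$.

Fix a regular pair. For large $|\xi|$, the polynomial $F(a,\xi,\cdot)$ has odd degree and a negative leading coefficient. It is negative to the right of all its real roots and positive to their left. Since $\mu>1$, \eqref{roots} shows that, for each fixed real $\tau$,
\[
\xi F(a,\xi,\tau\xi)<0\quad\text{for large }|\xi|.
\]
On the other hand, $F(a,\xi,\tau\xi)=H_k(a;1,\tau b)\xi^{N_k}+O(|\xi|^{N_k-1})$. Whenever this leading coefficient is nonzero, it must be negative and $N_k$ must be odd. The points $(a,\tau b)$ arising from regular pairs are dense in $O_k\times\R^{n-k}$, and $H_k(\cdot\,;1,\cdot)$ is continuous and not identically zero. This proves \eqref{ind} at level $k$.

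\emph{4) The increase in degree.} Keep a regular pair, and let $\xi>0$ be large. Since $N_{k+1}$ is odd, $F$ has a real root $\zeta$. By \eqref{roots}, $|\zeta|\ge c\xi^\mu\ge\xi$. The leading coefficient of $F$ in $\zeta$ is bounded away from zero, and the coefficient of $\zeta^j$ is $O(\xi^{N_k-j})$. Hence
\[
|\zeta|^{N_{k+1}}\le C\sum_{j<N_{k+1}}\xi^{N_k-j}|\zeta|^j\le C\xi^{N_k-N_{k+1}+1}|\zeta|^{N_{k+1}-1}.
\]
Letting $\xi\to\infty$ gives $N_k-N_{k+1}+1\ge\mu$. The left side is an odd integer. It is therefore at least $\odd{p_k}$, and at least $\odd{p_k}_+$ if $L$ is arbitrary. Summing over $k$ and using part 1) proves all the assertions.
\end{IEEEproof}

The remaining two bounds apply to every locally integrable input, however it is generated.

\begin{theorem}\label{t5}
Let all $p_i>2$ and $L>0$.
\begin{itemize}
\item[(i)] For any $C>0$ and $\beta<\bar p$, there are a test plant and an initial state for which no solution on $[0,\infty)$ has an input satisfying $|u(t)|\le C(1+\|x(t)\|)^\beta$.
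\item[(ii)] There is $c>0$ with the following property. For the test plant with all $\theta_i=L$ and the initial state $(R,0,\dots,0)^\top$, $R>0$, every input whose solution exists on $[0,\infty)$ satisfies $\operatorname{ess\,sup}|u|\ge cR^{p_1\cdots p_n}$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
For (i), one may assume $\beta\ge1$. Choose $k$ with $p_k=\bar p$, put $\theta_k=L$, and set the other $\theta_i$ to zero. Start with $x_k=R$ and the other states zero. For large $R$, in the region where $x_k>R/2$ and $|x_j|<x_k$ for $j\ne k$,
\[
\dot x_k\ge Lx_k^{\bar p}-C'x_k^\beta\ge\tfrac L2x_k^{\bar p}\ge C'x_k^\beta\ge|\dot x_j|,\qquad j\ne k,
\]
where $C'$ is independent of $R$. The solution cannot leave this region, and so it escapes in finite time.

For (ii), put $R_1=R$ and $R_{i+1}=\frac L2R_i^{p_i}$, so that $R_{n+1}=cR^{p_1\cdots p_n}$. Suppose that $u\ge-R_{n+1}$ almost everywhere. If $x_{i+1}\ge-R_{i+1}$, then $\dot x_i>0$ whenever $x_i\le-R_i$. Downward induction gives $x_i\ge-R_i$ for $i=n,\dots,2$. Hence $\dot x_1\ge Lx_1^{p_1}-\frac L2R^{p_1}\ge\frac L2x_1^{p_1}$ for $x_1\ge R$, and the solution escapes in finite time.
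\end{IEEEproof}

\begin{corollary}[Exact complexity]\label{exact}
Let $n\ge2$, $L>0$ and all $p_i>2$.
\begin{itemize}
\item[(i)] The least degree of a polynomial feedback that stabilizes $\Sigma(p,L)$ is $1+\sum_{i=1}^n(\odd{p_i}-1)$.
\item[(ii)] The least degree of a single polynomial feedback that keeps all solutions bounded for every plant in $\Sigma(p)$, under bounded disturbances, is $1+\sum_{i=1}^n(\odd{p_i}_+-1)$.
\item[(iii)] If $\bar p\ge3$, the least growth exponent of a feedback that stabilizes $\Sigma(p,L)$ is $\max_ip_i$.
\item[(iv)] If all $p_i\ge3$, the least peak exponent of a feedback that stabilizes $\Sigma(p,L)$ is $\prod_ip_i$.
\end{itemize}
All four values are attained by smooth laws.
\end{corollary}
\begin{IEEEproof}
The lower bounds are Theorem \ref{t4} with $m=1$ and Theorem \ref{t5}. The upper bounds are, in order, Theorem \ref{t1}(i) with $q_i=\odd{p_i}$, Theorem \ref{t1}(ii) with $q_i=\odd{p_i}_+$, Theorem \ref{t3}, and Theorem \ref{t1}(i) with $q_i=p_i$.
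\end{IEEEproof}

\begin{remark}
For odd integers $p_i$, the law \eqref{law} with $q_i=p_i$ attains the least degree and the least peak exponent together. The tracking law \eqref{track} with $q_i=\odd{p_i}$ has degree $1+\sum_{i=2}^n(\odd{p_i}-1)$ in $x_2,\dots,x_n$, which equals the bound \eqref{lb2} for $m=2$. Thus no other analytic error transformation or time-varying gain can lower this degree, among laws that are polynomial in these states and prevent escape from every admissible initial time and state.
\end{remark}

\begin{remark}
The lower bounds concern the whole uncertainty class, and an individual plant may admit a simpler law. For a known polynomial plant with $g_i=1$ and nonlinearities of degree $p$, feedback linearization already has degree at most $n(p-1)+1$, but it relies on exact cancellation. Corollary \ref{exact}(i) shows that, for odd $p\ge3$, this same number is the exact cost of robust stabilization. Only exponents are optimized here. The gains in Theorems \ref{t1}(i) and \ref{t3} and the constants $C$ may grow quickly with $n$.
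\end{remark}

\section{Examples}\label{sec4}
The following examples are analytical, and no numerical simulation is reported.

First let all $p_i=3$. A common nonlinear damping term in backstepping is $-(\partial\alpha_i/\partial x_1)^2(x_{i+1}-\alpha_i)$. If $\alpha_i$ has degree $N$ in $x_1$, this term has degree $3N-2$. Starting from a cubic, and barring cancellation, it alone leads to degree $1+2\cdot3^{n-1}$. Table \ref{tab} compares this value with Corollary \ref{exact}.

\begin{table}[ht]
\centering
\caption{Complexity for cubic uncertainty}\label{tab}
\begin{tabular}{ccccc}
\toprule
Order $n$&Degree from the damping term&Least degree&Least growth exponent&Least peak exponent\\
\midrule
2&7&5&3&9\\
3&19&7&3&27\\
5&163&11&3&243\\
10&39367&21&3&59049\\
\bottomrule
\end{tabular}
\end{table}

For $n=2$, a stabilizer of least degree is
\[
u=-K_2(1+x_1^2+x_2^2)\big(x_2+K_1(1+x_1^2)x_1\big)
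\]
with suitable gains. Deleting the factor $1+x_1^2$ gives a cubic law that vanishes on the line $x_2=-K_1x_1$. For large $x_1$, the drifts $f_1=x_1^{5/2}+K_1x_1$ and $f_2=-K_1x_1^{5/2}$ respect Assumption \ref{a2}, however small $L$ is. They keep the state on this line with $\dot x_1=x_1^{5/2}$. The cubic law therefore permits escape for all gains, by the mechanism in part 2) of the proof of Theorem \ref{t4}.

Next consider the third-order electromechanical system simulated in \cite{Mao}. It has $g_i=1$ and $|f_i|\le C\|\bar x_i\|$, so it lies in $\Sigma(p)$ with all $p_i=5/2$. By Theorem \ref{t2} with $q_i=3$ and $K_i=1$, the law
\[
u=-(1+z^2+x_2^2+x_3^2)\Big(x_3+(1+z^2+x_2^2)\big(x_2+(1+z^2)z\big)\Big)
\]
achieves Objective \ref{obj} for all positive values of the physical parameters, all bounded continuous disturbances, and all references satisfying Assumption \ref{a4}. It uses no filter, approximator or reference derivative.

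\section{Conclusion}\label{sec5}
For uncertain strict-feedback systems with growth exponents $p_i>2$ and control coefficients between positive constants, the least degree of a globally stabilizing static polynomial feedback has been determined. It is additive over the stages. When all $p_i\ge3$, the least growth exponent is the largest $p_i$, and the least peak exponent is their product. The nested law that attains the least degree also gives global prescribed-time prescribed performance once a barrier is placed on the output error. The least degree is not determined here when some $p_i\le2$, or when the controller has internal dynamics.

\end{document}
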